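\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\field}{\mathbb{F}}
\newcommand{\ext}{\mathbb{K}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\low}{\mathbf{low}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\Ot}{\widetilde{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Persistent (Co)Homology in Randomized Output-Sensitive Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cycle representatives used in applications of persistent (co)homology come from the lazy or the exhaustive decomposition $\mat{R}=\mat{D}\mat{V}$, $\mat{U}=\mat{V}^{-1}$, of the boundary matrix. Morozov and Skraba compute both in $O(n^\omega)$ time for a filtration with $n$ cells. This bound ignores the size of the answer, which can be as small as $O(n)$.
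We give output-sensitive bounds over any fixed finite field. Let $L$ be the total number of non-zero entries in $\mat{D}$, $\mat{R}$, $\mat{V}$ and $\mat{U}$. Our first algorithm takes $O(L^{1.346})$ time, or $O(L^{4/3+\varepsilon})$ with the rectangular matrix multiplication bounds of 2026. Our second takes $\Ot(n^2(L/n)^{\omega-2})$ time. It recovers matrix multiplication time, up to logarithms, for dense outputs, and for $\omega>2$ it is polynomially faster whenever $L\le n^{2-\delta}$ for a fixed $\delta>0$.
Both algorithms are randomized and succeed with high probability. For simplicial filtrations, the diagram and the matrices $\mat{R}$ and $\mat{V}$ can be computed without error in the same expected time. For general filtered chain complexes, we show that the problem is at least as hard as sparse matrix multiplication.
\end{abstract}

\section{Introduction}

The persistence algorithm~\cite{ELZ,ZC} is a form of Gaussian elimination in which the filtration dictates the pivots. Besides the diagram, it produces a decomposition $\mat{R}=\mat{D}\mat{V}$, $\mat{U}=\mat{V}^{-1}$, of the $n\times n$ boundary matrix~\cite{CEM}. Two such decompositions, the lazy and the exhaustive one, supply the representatives used in topological optimization and in surface reconstruction~\cite{NM,CLV}. Milosavljevi\'c et al.~\cite{MMS} compute the diagram in matrix multiplication time $O(n^\omega)$, and Morozov and Skraba~\cite{MS} compute both decompositions within the same bound.

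These algorithms treat all matrices as dense, although the decompositions that arise in practice are often sparse~\cite{sparse,GHK}. Let
\[
L=\nnz(\mat{D})+\nnz(\mat{R})+\nnz(\mat{V})+\nnz(\mat{U})
\]
count the non-zero entries in the input and the output. The term $\nnz(\mat{U})$ equals $n$ plus the number of column additions that the reduction performs, so the standard algorithm takes $O(nL)$ time. It can take $\Omega(n^2)$ time even when $L=O(n)$, because long columns may be added only to cancel; see Remark~\ref{rem:example}. Sparse elimination in time proportional to the number of arithmetic operations~\cite{GP} pays for these cancellations too. The algorithm of Chen and Kerber~\cite{CK}, see also~\cite{CasK}, is output-sensitive in another sense: it finds the points of high persistence through rank computations, and it does not produce a decomposition.

We show that over a fixed finite field, either decomposition can be computed with high probability in time
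\begin{equation}\label{eq:main}
\Ot\Bigl(\min\bigl\{\,L^{1+\tau+\varepsilon},\ \ n^2\,(L/n)^{\omega-2}\,\bigr\}\Bigr)
\end{equation}
for every fixed $\varepsilon>0$ (Theorem~\ref{thm:main}). The constant $\tau$ depends on rectangular matrix multiplication. The bounds of Le Gall and Urrutia~\cite{LU} give $\tau<0.346$, and the recent bounds in~\cite{OpenAI,Uz,ABZ} give $\tau=1/3$. The value of $L$ need not be known in advance, and the same bound applies to cohomology.

Since $L\le 4n^2$, the second term in~\eqref{eq:main} is always $\Ot(n^\omega)$. For $\omega>2$ it is polynomially smaller unless $L=n^{2-o(1)}$. With $\tau=1/3$, the first term is subquadratic in $n$ whenever $L\le n^{3/2-\delta}$. We do not improve on~\cite{MS} for dense outputs, and unlike the algorithms there, ours are randomized. For simplicial filtrations, however, $\mat{R}$ and $\mat{V}$ can be checked in near-linear time, so the diagram and the representatives need never be wrong.

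The two terms in~\eqref{eq:main} are the bounds that Abboud et al.~\cite{ABFK} and Jacob and St\"ockel~\cite{JS}, respectively, proved for a \emph{single product} of matrices with $L$ non-zero entries in the input and the output. These are the closest results to ours. From this line of work we take the idea of hashing the columns of a product down to their true size~\cite{Pagh,JS,ABFK}, and the split into light and heavy indices~\cite{YZ}. Substituting a sparse product into the recursion of~\cite{MS} is not enough. The intermediate Schur complements can be dense when $L=O(n)$, and the size and the pivot of a column depend on the reduction of the columns before it. Our algorithms never form a Schur complement, and their main task is to batch the work without knowing the sizes and the pivots ahead of time.

Dey and Hou~\cite{DH} convert a zigzag filtration into an ordinary one, and Dey et al.~\cite{DHM} extract zigzag representatives from its decomposition. Our bound applies to the computation of that decomposition, with $L$ measured on the converted filtration.

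\section{Preliminaries}

We consider a filtration that adds $n$ cells one at a time, with coefficients in a fixed finite field $\field$. Its boundary matrix $\mat{D}$ has rows and columns in filtration order and is given as a list of non-zero entries. The output has the same format.

\paragraph*{Notation.}
\begin{itemize}
\item $\mat{M}[A,B]$ is the submatrix with rows $A$ and columns $B$, and a dot stands for all indices. We write $\nnz(\cdot)$ for the number of non-zero entries.
\item With $i^*=n+1-i$, the anti-transpose is $\mat{M}^\perp[i,j]=\mat{M}[j^*,i^*]$.
\item $\low(j)$ is the row of the lowest non-zero entry, or \textbf{pivot}, of $\mat{R}[\cdot,j]$. For a zero column we set $\low(j)=0$.
\item $\Ot$ hides powers of $\log n$. \emph{With high probability} means with probability at least $1-n^{-c}$, for any constant $c$ chosen beforehand.
\end{itemize}

\subsection{Persistence Algorithm}

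Both reductions start from $\mat{R}=\mat{D}$ and $\mat{V}=\mat{I}$, visit the columns from left to right, and apply the same column operations to the two matrices. The \textbf{lazy reduction} cancels the lowest entry of the current column for as long as an earlier column has its pivot in that row. The \textbf{exhaustive reduction} uses the current column, if it is non-zero, to clear its pivot row in all later columns. In either case, if $\alpha$ times the finished column $j$ is subtracted from column $j'$, we set $\mat{U}[j,j']=\alpha$. With ones on its diagonal, $\mat{U}$ satisfies $\mat{V}\mat{U}=\mat{I}$ and $\mat{R}\mat{U}=\mat{D}$. These definitions make sense for any square matrix $\mat{M}$ in place of $\mat{D}$.

\begin{algorithm}[h]
\caption{Exhaustive reduction in residual form}\label{alg:residual}
\begin{algorithmic}[1]
\State $\mat{S}\gets\mat{M}$, \ $\mat{R}\gets\mat{0}$, \ $\mat{U}\gets\mat{I}$
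\For{$j=1$ to $n$}
  \If{$\mat{S}[\cdot,j]\ne\mat{0}$}
    \State $i\gets$ the row of the lowest non-zero entry of $\mat{S}[\cdot,j]$
    \State $\mat{R}[\cdot,j]\gets\mat{S}[\cdot,j]$, \quad $\mat{U}[j,\cdot]\gets\mat{S}[i,\cdot]/\mat{S}[i,j]$
    \State $\mat{S}\gets\mat{S}-\mat{R}[\cdot,j]\,\mat{U}[j,\cdot]$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:residual} restates the exhaustive reduction, keeping the unfinished columns in a \emph{residual} matrix $\mat{S}$. We call its lines 5 and 6 a \emph{step at} $(i,j)$. Such a step makes row $i$ and column $j$ of $\mat{S}$ zero, and zero rows and columns stay zero. After the columns $P=\{1,\dots,p\}$ have been visited,
\begin{equation}\label{eq:residual}
\mat{S}=\mat{M}-\mat{R}[\cdot,P]\,\mat{U}[P,\cdot].
\end{equation}
We call $\mat{R}$ and $\mat{U}$ the \emph{factors} of $\mat{M}$. The next two lemmas show that it suffices to compute exhaustive factors.

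\begin{lemma}\label{lem:lazy}
Let $\mat{R},\mat{U}$ be the lazy factors of $\mat{D}$, and let $\mat{R}',\mat{U}'$ be the exhaustive factors of $\mat{D}^\perp$. Then $\nnz(\mat{R})+\nnz(\mat{U})=\nnz(\mat{R}')+\nnz(\mat{U}')$, and the first pair can be obtained from the second in linear time.
\end{lemma}
\begin{proof}
By \cite[Theorem 3.1]{dSMV}, see also~\cite{MS}, the lazy decomposition is the output of the row algorithm: for $i=n,\dots,1$, take the leftmost column whose lowest entry is in row $i$, and use it to cancel the lowest entry of all other such columns. When row $i$ is reached, the columns already used have their lowest entries below it, and the unused ones vanish below it. In residual form, therefore, the row algorithm visits the rows from the bottom up and makes a step at the leftmost non-zero entry of each non-zero row of $\mat{S}$.

A step replaces $\mat{S}$ by $\mat{S}-\mat{S}[\cdot,j]\mat{S}[i,\cdot]/\mat{S}[i,j]$, and this operation commutes with anti-transposition. So the steps at $(i,j)$ of the row algorithm on $\mat{D}$ are the steps at $(j^*,i^*)$ of Algorithm~\ref{alg:residual} on $\mat{D}^\perp$. With $\pi=\mat{R}'[j^*,i^*]$, we get
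\[
\mat{R}[k,j]=\pi\,\mat{U}'[i^*,k^*],\qquad \mat{U}[j,k]=\mat{R}'[k^*,i^*]/\pi\qquad\text{for all }k.
\]
In both pairs, the remaining columns of the first factor are zero and the remaining rows of the second factor are unit vectors.
\end{proof}

\begin{lemma}\label{lem:inverse}
Let $\mat{U}$ be unit upper-triangular and $\mat{V}=\mat{U}^{-1}$. The exhaustive factorization of the matrix on the left is
\[
\begin{bmatrix}\mat{I}&\mat{0}\\ \mat{U}&\mat{0}\end{bmatrix}
=\begin{bmatrix}\mat{V}&\mat{0}\\ \mat{I}&\mat{0}\end{bmatrix}
\begin{bmatrix}\mat{U}&\mat{0}\\ \mat{0}&\mat{I}\end{bmatrix}.
\]
\end{lemma}
\begin{proof}
We may ignore the zero columns. Suppose that before column $j$ is visited the residual is
$\sum_{t\ge j}\left[\begin{smallmatrix}\mat{V}[\cdot,t]\\ \mat{I}[\cdot,t]\end{smallmatrix}\right]\mat{U}[t,\cdot]$,
as it is for $j=1$. Its column $j$ is $\left[\begin{smallmatrix}\mat{V}[\cdot,j]\\ \mat{I}[\cdot,j]\end{smallmatrix}\right]$, with pivot $1$ in row $n+j$, and its row $n+j$ is $\mat{U}[j,\cdot]$. The step thus removes exactly the term $t=j$.
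\end{proof}

\subsection{Cycle Representatives}

The non-zero columns of $\mat{R}$ give the finite points $(\low(j),j)$ of the diagram and cycles that represent them. The columns of $\mat{V}$ with $\low(j)=0$ are the cycles created by the positive cells. For cohomology, one decomposes $\mat{D}^\perp$ instead~\cite{dSMV}. For simplicial complexes, these representatives are easy to check.

\begin{lemma}\label{lem:check}
Let $\mat{D}$ be the boundary matrix of a simplicial filtration. One can decide deterministically, in time $\Ot(n+\nnz(\mat{R})+\nnz(\mat{V}))$, whether a given pair $\mat{R},\mat{V}$ is the output of the lazy reduction of $\mat{D}$. The same holds for the exhaustive reduction.
\end{lemma}
\begin{proof}
Let $Q_j=\{t<j:\low(t)>\low(j)\}$ in the lazy case, and $Q_j=\{t<j:\low(t)>0\}$ in the exhaustive case. In both cases $t\in Q_j$ implies $Q_t\subseteq Q_j$. We test three conditions:
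\begin{enumerate}
\item $\mat{V}$ is unit upper-triangular, $\mat{R}=\mat{D}\mat{V}$, and the pivots of $\mat{R}$ are in distinct rows;
\item $\mat{V}[\cdot,j]$ is supported on $Q_j\cup\{j\}$ for all $j$;
\item $\mat{R}[\low(t),j]=0$ for all $j$ and all $t\in Q_j$.
\end{enumerate}
A simplex in a complex with $n$ simplices has at most $\log_2(n+1)$ facets, so $\mat{D}\mat{V}$ can be formed within the stated time. The other tests take one lookup per non-zero entry.

The true output satisfies (1) and (3). It satisfies (2) by induction, because column $j$ only receives multiples of finished columns from $Q_j$.

Conversely, suppose two pairs pass the test. By the Pairing Uniqueness Lemma~\cite{CEM}, condition (1) determines the function $\low$, and hence the sets $Q_j$. By (2), the difference of the two versions of $\mat{V}[\cdot,j]$ is supported on $Q_j$. The columns $\mat{V}[\cdot,t]$, $t\in Q_j$, of the first pair form a basis of the vectors supported on $Q_j$, so the difference is $\sum_{t\in Q_j}\lambda_t\mat{V}[\cdot,t]$. By (3), its boundary $\sum_t\lambda_t\mat{R}[\cdot,t]$ vanishes in all the rows $\low(t)$, $t\in Q_j$. These rows are distinct, so every $\lambda_t$ is zero.
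\end{proof}

\section{Matrix Preliminaries}

We fix $\omega\in(2,3]$ such that two $n\times n$ matrices over $\field$ can be multiplied in $O(n^\omega)$ time. For $w\le n$, a product with dimensions $n,w,w$, in any order, splits into $O(n/w)$ square products and takes $O(nw^{\omega-1})$ time. We call it a \emph{thin product}. The exhaustive decomposition of a dense $w\times w$ matrix, and the inverse of a triangular one, take $O(w^\omega)$ time~\cite{MS}.

Let $\omega(a,b,c)$ be the exponent of multiplying an $n^a\times n^b$ matrix by an $n^b\times n^c$ matrix. This function is symmetric, non-decreasing, homogeneous and convex~\cite{LR}. We call $\tau\in[1/3,1/2]$ \textbf{admissible} if
\[
\omega(1-\tau,1-\tau,\tau)\le 1+\tau .
\]
Schoolbook multiplication shows that $1/2$ is admissible. The bound $\omega(1,1,\mu)\le1+2\mu$ for $\mu=0.5286$~\cite{LU} gives the admissible value $\mu/(1+\mu)<0.346$. By \cite[Theorem 1.2]{ABZ}, see also~\cite{OpenAI,Uz}, over every field and for $a\ge b\ge c>0$,
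\begin{equation}\label{eq:rect}
\omega(a,b,c)\le
\begin{cases}
a+b & \text{if } c(a+b)\le ab,\\
(ab+bc+ca)^2/(4abc) & \text{otherwise.}
\end{cases}
\end{equation}
Hence $\tau=1/3$ is admissible, and any $\omega>9/4$ may be used. These results enter only through the numerical values of $\tau$ and $\omega$.

\begin{lemma}\label{lem:shapes}
Let $\tau$ be admissible and $\varepsilon>0$. If $d_1,d_2,d_3\le\ell^{1-\tau}$ and $d_1d_2d_3\le\ell^{2-\tau}$, then a $d_1\times d_2$ matrix can be multiplied by a $d_2\times d_3$ matrix in $O(\ell^{1+\tau+\varepsilon})$ time.
\end{lemma}
\begin{proof}
Write $d_k=\ell^{e_k}$. Since $3(1-\tau)\ge2-\tau$, we may increase the $e_k$, keeping $e_k\le1-\tau$, until they sum to $2-\tau$. The numbers $1-\tau-e_k$ are then non-negative and sum to $1-2\tau$. So $(e_1,e_2,e_3)$ is a convex combination of the permutations of $(1-\tau,1-\tau,\tau)$, and $\omega(e_1,e_2,e_3)\le1+\tau$. Rounding each $e_k$ up to a multiple of $\varepsilon/4$ adds at most $3\varepsilon/4$ to the exponent and leaves finitely many shapes. The bound is therefore uniform in the $d_k$.
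\end{proof}

\paragraph*{Sketches.}
We draw random elements from an extension $\ext$ of $\field$ whose size is a sufficiently large fixed power of $n$. Its degree is $O(\log n)$, so constructing it and computing in it, matrix products included, costs only polylogarithmic factors~\cite{vzGG}. We fix distinct elements $\alpha_1,\dots,\alpha_n\in\ext$. The following is a standard form of sparse recovery; see, e.g.,~\cite{CF}.

\begin{lemma}\label{lem:sketch}
For $r\le n$, one can sample in $\Ot(n)$ time a matrix $\mat{\Phi}_r$ over $\ext$ with $\Ot(r)$ rows, $n$ columns and $\Ot(1)$ non-zero entries per column. It has an $\Ot(r)$-time decoder with the following property. For every fixed $z\in\field^n$, with high probability, the decoder applied to $\mat{\Phi}_rz$ either returns $z$ or rejects, and it does not reject if $\nnz(z)\le r$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sketch}.
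\end{proof}

In the next two sections we compute the exhaustive factors of an arbitrary $n\times n$ matrix $\mat{M}$, and we write
\[
L=\nnz(\mat{M})+\nnz(\mat{R})+\nnz(\mat{U}),\qquad\text{so that}\quad n\le L\le 3n^2 .
\]
After appending zero rows and columns, $n$ is a power of two. We sample $\mat{\Phi}_r$ once for each power of two $r\le n$. The only vectors we decode are the columns of $\mat{R}$, the rows of $\mat{U}$, and these rows multiplied by their pivots. These $O(n)$ vectors depend on $\mat{M}$ alone. With high probability, the conclusion of Lemma~\ref{lem:sketch} thus holds for all of them and all $r$, and we assume from now on that it does.

\section{Incremental Algorithm}\label{sec:incremental}

A step of Algorithm~\ref{alg:residual} reads only one column and one row of $\mat{S}$, and up to scaling both are part of the output. We recover them from their sketches, which we compute through~\eqref{eq:residual}. Adding $u$ sketches of size $r$ takes about $ur$ time, whereas the output pays for only $u+r$. We close most of this gap by precomputing the sums that would be too expensive. Since $r$ is not known in advance, we prepare for every value of it.

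\begin{lemma}\label{lem:index}
Let $\tau$ be admissible and $\varepsilon>0$. Let $(x_t,y_t)_{t\in G}$ be pairs of vectors in $\field^n$ with $\ell\ge1$ non-zero entries in total, and let $u(c)$ be the number of $t\in G$ with $y_t[c]\ne0$. In $\Ot(\ell^{1+\tau+\varepsilon})$ time one can build an \emph{index} that, given $c$ and a power of two $r\le n$, returns
\[
\sum_{t\in G}y_t[c]\;\mat{\Phi}_rx_t
\]
in $\Ot\bigl(\ell^\tau(r+u(c))\bigr)$ time.
\end{lemma}
\begin{proof}
Let $\rho=\ell^\tau$, and discard the pairs with $x_t=0$. For each power of two $a$, let $G_a$ consist of those $t$ with $a/2<\nnz(x_t)\le a$, so that $|G_a|\le2\ell/a$. For each $a$ and $c$, we store the list of all $t\in G_a$ with $y_t[c]\ne0$, keeping only non-empty lists in a search tree. Let $u_a(c)$ be the length of this list. We also store every vector $\mat{\Phi}_rx_t$ in sparse form. All this takes $\Ot(\ell)$ time.

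Fix one of the $O(\log^2n)$ pairs $(a,r)$, and let $m=\min\{a,r\}$. For $t\in G_a$, the vector $\mat{\Phi}_rx_t$ has $\Ot(m)$ non-zero entries. Call $c$ \emph{heavy} for $(a,r)$ if
\[
m>\rho\qquad\text{and}\qquad u_a(c)\,m>\rho\,r .
\]
Let $h$ be the number of heavy $c$, and suppose $h>0$. We tabulate $\sum_{t\in G_a}y_t[c]\,\mat{\Phi}_rx_t$ for all heavy $c$ by one dense product with dimensions $\Ot(r)$, $|G_a|$ and $h$. These dimensions are bounded as follows.
\begin{itemize}
\item A heavy $c$ satisfies $\rho r<u_a(c)\,m\le|G_a|\,a\le2\ell$. Hence $r\le2\ell/\rho$.
\item Since $a\ge m>\rho$, we have $|G_a|\le2\ell/\rho$.
\item Since $\sum_cu_a(c)\le\ell$, we have $h\le\ell m/(\rho r)\le\ell/\rho$.
\end{itemize}
Moreover,
\[
r\cdot|G_a|\cdot h\ \le\ r\cdot\frac{2\ell}{a}\cdot\frac{\ell m}{\rho r}\ \le\ \frac{2\ell^2}{\rho}.
\]
We cut the first matrix into $\Ot(1)$ pieces of $r$ rows and apply Lemma~\ref{lem:shapes} with $4\ell$ in place of $\ell$. The table takes $\Ot(\ell^{1+\tau+\varepsilon})$ time.

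To answer a query $(c,r)$, we add up the contributions of the $O(\log n)$ classes $G_a$. If $c$ is heavy for $(a,r)$, we read the contribution from the table in $\Ot(r)$ time. Otherwise we add $u_a(c)$ stored vectors in $\Ot(u_a(c)\,m)$ time. Since $c$ is not heavy, $u_a(c)\,m$ is at most $\rho\,u_a(c)$ or at most $\rho r$.
\end{proof}

The factors grow during the reduction, while an index is static. We use the logarithmic method of Bentley and Saxe~\cite{BS}. Let $G(j)=\{j-2^v+1,\dots,j\}$, where $2^v$ is the largest power of two dividing $j$. Every prefix $\{1,\dots,p\}$ is a disjoint union of $O(\log n)$ sets $G(j)$ with $j\le p$, and every $t$ lies in $O(\log n)$ of the sets. For each $G(j)$ we build a \emph{column index} on the pairs $(\mat{R}[\cdot,t],\mat{U}[t,\cdot])$ and a \emph{row index} on the pairs $(\mat{U}[t,\cdot],\mat{R}[\cdot,t])$.

By~\eqref{eq:residual}, the sketch $\mat{\Phi}_r\mat{S}[\cdot,c]$ equals $\mat{\Phi}_r\mat{M}[\cdot,c]$ minus the answers of $O(\log n)$ column indexes. The procedure \textsc{Column}$(c)$ computes this sketch for $r=1,2,4,\dots$ until the decoder returns a vector. The procedure \textsc{Row}$(i)$ does the same for $\mat{S}[i,\cdot]$ with the row indexes.

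\begin{algorithm}[h]
\caption{Incremental Algorithm}\label{alg:incremental}
\begin{algorithmic}[1]
\State $\mat{R}\gets\mat{0}$, \ $\mat{U}\gets\mat{I}$
\For{$j=1$ to $n$}
  \State $\mat{R}[\cdot,j]\gets$ \textsc{Column}$(j)$
  \If{$\mat{R}[\cdot,j]\ne\mat{0}$}
    \State $i\gets\low(j)$, \quad $\mat{U}[j,\cdot]\gets$ \textsc{Row}$(i)/\mat{R}[i,j]$
  \EndIf
  \State Build the column index and the row index of $G(j)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:incremental}
Let $\tau$ be admissible and $\varepsilon>0$. With high probability, Algorithm~\ref{alg:incremental} computes the exhaustive factors of $\mat{M}$ in $O(L^{1+\tau+\varepsilon})$ time.
\end{theorem}
\begin{proof}
Suppose the first $j-1$ columns of $\mat{R}$ and rows of $\mat{U}$ are correct. The indexes are exact, so iteration $j$ computes the true sketches of $\mat{S}[\cdot,j]$ and $\mat{S}[i,\cdot]$. The decoder returns these vectors, at the latest when $r=n$. The iteration therefore agrees with Algorithm~\ref{alg:residual}. The time is bounded below.
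\end{proof}

\paragraph*{Running Time Analysis.}
The sizes $\ell$ of the indexes are at most $L$ each and sum to $O(L\log n)$. Building all of them takes $\Ot(L^{1+\tau+\varepsilon})$ time. The call \textsc{Column}$(j)$ stops with $r\le1+2\nnz(\mat{R}[\cdot,j])$, so it takes time
\[
\Ot\Bigl(\nnz(\mat{M}[\cdot,j])+L^\tau\bigl(\nnz(\mat{R}[\cdot,j])+\nnz(\mat{U}[\cdot,j])\bigr)\Bigr).
\]
Likewise, the call \textsc{Row}$(i)$ in iteration $j$ takes time
\[
\Ot\Bigl(\nnz(\mat{M}[i,\cdot])+L^\tau\bigl(\nnz(\mat{U}[j,\cdot])+\nnz(\mat{R}[i,\cdot])\bigr)\Bigr).
\]
Each column and each row is requested at most once, so these costs sum to $\Ot(L^{1+\tau})$. Since $L\ge n$, running the algorithm with $\varepsilon/2$ absorbs the logarithms.

\begin{remark}
With $\tau=1/2$ the algorithm needs no fast matrix multiplication and takes $\Ot(L^{3/2})$ time.
\end{remark}

\section{Blocked Algorithm}\label{sec:blocked}

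For dense outputs, Algorithm~\ref{alg:incremental} is slower than matrix multiplication time. Our second algorithm covers this range. It visits the columns in $n/w$ blocks of $w$ columns, where $w\le n$ is a power of two, and spends on average $\Ot(1)$ thin products per block. It is correct for every $w$. For the time bounds we assume $L\le4nw$.

Although the average column of $\mat{R}$ has $O(w)$ non-zero entries, some may be much longer. We find out which ones only when we reach them, and a block may contain too few of them to fill a matrix product. We therefore keep long vectors in an implicit form until enough of them have accumulated.

\paragraph*{Explicit and pending vectors.}
Let $P$ be the columns of the finished blocks, $B$ the next block, and $\mat{S}$ the residual~\eqref{eq:residual}. For $t\in P$, each of the vectors $\mat{R}[\cdot,t]$ and $\mat{U}[t,\cdot]$ is either \emph{explicit}, meaning stored as a sparse list, or \emph{pending}. Let $\mat{R}_e$ and $\mat{U}_e$ be the $n\times n$ matrices that contain the explicit vectors and are zero elsewhere, and put
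\[
\mat{X}=\begin{bmatrix}\mat{M}&\mat{R}_e\end{bmatrix},\qquad
\mat{Y}=\begin{bmatrix}\mat{M}\\ \mat{U}_e\end{bmatrix}.
\]
Each of these has at most $L$ non-zero entries. A pending column is stored as a dense vector $\beta_t\in\field^{2n}$ with $\mat{R}[\cdot,t]=\mat{X}\beta_t$. A pending row is stored as $\gamma_t\in\field^{2n}$ with $\mat{U}[t,\cdot]=\gamma_t^T\mat{Y}$. These \emph{coefficient vectors} involve only $\mat{M}$ and vectors that are already explicit, so they stay valid as $\mat{R}_e$ and $\mat{U}_e$ are filled in. There will never be more than $O(w\log n)$ pending vectors.

A \emph{probe} is a matrix $\mat{\Psi}$ over $\ext$ with $n$ columns and at most $2w$ rows, such that $\mat{\Psi}z$ can be computed in $\Ot(w+\nnz(z))$ time for every $z$. For example, a matrix that selects $w$ coordinates is a probe.

\begin{lemma}\label{lem:probe}
For a probe $\mat{\Psi}$, the matrices $\mat{\Psi}\mat{R}[\cdot,P]$, \ $\mat{U}[P,\cdot]\mat{\Psi}^T$ and $\mat{\Psi}\mat{S}[\cdot,B]$ can be computed in $\Ot(nw^{\omega-1})$ time.
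\end{lemma}
\begin{proof}
Computing $\mat{\Psi}\mat{X}$ column by column takes $\Ot(nw+L)=\Ot(nw)$ time. It gives $\mat{\Psi}\mat{M}$ and the images of the explicit columns. The images $(\mat{\Psi}\mat{X})\beta_t$ of the pending columns take $\Ot(1)$ thin products. The matrix $\mat{U}[P,\cdot]\mat{\Psi}^T$ is obtained in the same way from $\mat{Y}$. In particular, the probe that selects $B$ gives $\mat{U}[P,B]$. One more thin product gives $\mat{\Psi}\mat{S}[\cdot,B]=\mat{\Psi}\mat{M}[\cdot,B]-(\mat{\Psi}\mat{R}[\cdot,P])\,\mat{U}[P,B]$.
\end{proof}

\paragraph*{Locating the pivots.}
We cannot afford to compute $\mat{S}[\cdot,B]$, so we find its pivot rows with probes. The method is a simultaneous binary search on random combinations of rows, in the spirit of the rank compression of Cheung et al.~\cite{CKL} and the independence oracles of Storjohann and Yang~\cite{SY}.

\begin{lemma}\label{lem:pivots}
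With high probability, the set $H$ of pivot rows of $\mat{R}[\cdot,B]$ can be found in $\Ot(nw^{\omega-1})$ time.
\end{lemma}
\begin{proof}
Let $\mat{Z}=\mat{S}[\cdot,B]$. The matrix $\mat{R}[\cdot,B]$ is obtained from $\mat{Z}$ by invertible column operations and has its pivots in distinct rows. Hence the rank of the rows $i,\dots,n$ of $\mat{Z}$ is $|H\cap\{i,\dots,n\}|$. For an interval $A$ of rows, let $q(A)=|H\cap A|$. This is the rank of $\mat{Z}[A,\cdot]$ modulo the span of the rows below $A$.

We compute $q$ on the dyadic intervals, one level at a time. Suppose that for the intervals of one level we know bounds $b(A)$ with $q(A)\le b(A)\le|A|$ and $\sum_Ab(A)\le2w$. At the top level we take $b=w$. Choose fresh uniform elements $g_1,\dots,g_n\in\ext$, and let $\mat{\Psi}$ be block-diagonal with blocks
\[
\mat{\Psi}_A=\bigl(\alpha_i^{\,k}g_i\bigr)_{0\le k<b(A),\ i\in A}.
\]
The entries of $\mat{\Psi}_Az[A]$ are the first $b(A)$ coefficients of the power series $\sum_{i\in A}g_iz_i/(1-\alpha_ix)$. We add the non-zero terms as fractions along a balanced tree and then divide the series. With fast polynomial arithmetic~\cite{vzGG}, this takes $\Ot(b(A)+\nnz(z[A]))$ time. Thus $\mat{\Psi}$ is a probe.

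We claim that $\mat{\Psi}_A\mat{Z}[A,\cdot]$ has rank $q=q(A)$ modulo the rows below $A$, except with probability at most $q/|\ext|$. Express the rows of $\mat{Z}[A,\cdot]$ in a basis of their $q$-dimensional image in the quotient. This gives a matrix $\mat{Z}'$ with $q$ columns and rank $q$. By the Cauchy--Binet formula, the first $q$ rows of $\mat{\Psi}_A\mat{Z}'$ have determinant
\[
\sum_{T\subseteq A,\ |T|=q}\det\bigl(\alpha_i^{\,k}\bigr)_{0\le k<q,\ i\in T}\cdot\det\mat{Z}'[T,\cdot]\cdot\prod_{i\in T}g_i .
\]
The Vandermonde determinants are non-zero, so this is a non-zero polynomial of degree $q$ in the $g_i$. The claim follows from the Schwartz--Zippel lemma.

When the claim holds for all intervals of the level, induction from the bottom shows that the rows of $\mat{\Psi}\mat{Z}$ in block $A$ and below span the same space as the rows of $\mat{Z}$ in $A$ and below. So $q(A)$ is the number of pivot rows in block $A$ of the exhaustive reduction of $\mat{\Psi}\mat{Z}$. We compute $\mat{\Psi}\mat{Z}$ by Lemma~\ref{lem:probe} and reduce it in $\Ot(w^\omega)$ time.

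Each half $A'$ of $A$ now gets the bound $b(A')=\min\{q(A),|A'|\}$. These bounds sum to at most $2|H|\le2w$. After $O(\log n)$ levels the intervals are single rows, and $q$ is the indicator function of $H$.
\end{proof}

\begin{lemma}\label{lem:block}
Given $H$, one can compute in $\Ot(nw^{\omega-1})$ time the set $J\subseteq B$ of non-zero columns of $\mat{R}[\cdot,B]$, together with coefficient vectors for $\mat{R}[\cdot,t]$ and $\mat{U}[t,\cdot]$ for all $t\in J$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:probe} gives $\mat{S}[H,B]$, $\mat{R}[H,P]$ and $\mat{U}[P,B]$. When Algorithm~\ref{alg:residual} visits a column in $B$, that column is zero or has its lowest entry in a row of $H$. By induction, the exhaustive reduction of $\mat{S}[H,B]$ makes the same steps, restricted to $H\times B$. It thus yields $J$, $\mat{R}[H,B]$ and $\mat{U}[B,B]$ in $O(w^\omega)$ time.

The residual after the block is $\mat{S}-\mat{R}[\cdot,B]\mat{U}[B,\cdot]$, and it vanishes in the columns $B$ and in the rows $H$. The matrix $\mat{R}[H,J]$ is triangular and invertible once its rows are put in the order of the steps. With $\mat{E}=\mat{U}[B,B]^{-1}$ and $\mat{F}=\mat{R}[H,J]^{-1}$, we obtain
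\begin{align*}
\mat{R}[\cdot,B]&=\mat{S}[\cdot,B]\,\mat{E}=\mat{M}[\cdot,B]\,\mat{E}-\mat{R}[\cdot,P]\,\bigl(\mat{U}[P,B]\,\mat{E}\bigr),\\
\mat{U}[J,\cdot]&=\mat{F}\,\mat{S}[H,\cdot]=\mat{F}\,\mat{M}[H,\cdot]-\bigl(\mat{F}\,\mat{R}[H,P]\bigr)\,\mat{U}[P,\cdot].
\end{align*}
The two matrices in parentheses are thin products. The first line expresses the new columns through columns of $\mat{M}$, explicit columns and pending columns. Replacing each pending column by its coefficient vector is a product of a $2n\times\Ot(w)$ and an $\Ot(w)\times w$ matrix, which amounts to $\Ot(1)$ thin products. The second line is handled in the same way.
\end{proof}

\paragraph*{Delayed recovery.}
The pending columns wait in buffers labeled $r=w,2w,4w,\dots,n$. To \emph{flush} buffer $r$, we compute $\mat{\Phi}_r\mat{X}$, multiply it by the coefficient vectors in the buffer, and decode the resulting sketches. Decoded columns become explicit, and rejected ones move to buffer $2r$. The pending rows have their own buffers, which work the same way with $\mat{Y}^T$ in place of $\mat{X}$.

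\begin{algorithm}[h]
\caption{Blocked Algorithm$(w)$}\label{alg:blocked}
\begin{algorithmic}[1]
\For{each block $B$ of $w$ consecutive columns, from left to right}
  \State Find the pivot rows $H$ \Comment{Lemma~\ref{lem:pivots}}
  \State Find $J$ and the new coefficient vectors \Comment{Lemma~\ref{lem:block}}
  \State For $t\in B\setminus J$, store the zero column $\mat{R}[\cdot,t]$ and the unit row $\mat{U}[t,\cdot]$ explicitly
  \State For $t\in J$, put $\mat{R}[\cdot,t]$ and $\mat{U}[t,\cdot]$ into the buffers labeled $w$
  \For{$r=w,2w,\dots,n$}
    \State Flush each buffer labeled $r$ that holds at least $w$ vectors
  \EndFor
\EndFor
\State Flush all buffers, in increasing order of their labels
\end{algorithmic}
\end{algorithm}

We run the algorithm for all powers of two $w\le n$, interleaving the runs, and return the first output.

\begin{theorem}\label{thm:blocked}
With high probability, this procedure computes the exhaustive factors of $\mat{M}$ in $\Ot(n^2(L/n)^{\omega-2})$ time.
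\end{theorem}
\begin{proof}
With high probability, all $O(n)$ applications of Lemma~\ref{lem:pivots} succeed. By Lemma~\ref{lem:block} and induction on the blocks, every coefficient vector then represents the correct column or row. Every decoded vector is therefore correct as well. The decoder does not reject when $r=n$, so all vectors are explicit at the end. This holds in each of the runs. The time is bounded below.
\end{proof}

\paragraph*{Running Time Analysis.}
Interleaving costs a factor $O(\log n)$, so it suffices to analyze the smallest $w$ with $L\le4nw$. It satisfies $w=O(L/n)$. After each block, every buffer holds fewer than $w$ vectors, so only $O(w\log n)$ vectors are ever pending. Apart from the flushes, each of the $n/w$ blocks takes $\Ot(nw^{\omega-1})$ time, for a total of $\Ot(n^2w^{\omega-2})$.

Consider a flush of a buffer labeled $r$. Forming $\mat{\Phi}_r\mat{X}$ takes $\Ot(L+rn)=\Ot(rn)$ time. Multiplying it by the coefficient vectors takes $\Ot(r/w)$ thin products, and decoding takes $\Ot(rw)$ time. The flush thus costs $\Ot(rnw^{\omega-2})$. In particular, the $O(\log n)$ final flushes cost $\Ot(n^2w^{\omega-2})$.

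Every other flush removes at least $w$ vectors from its buffer. At most $2n$ vectors enter the buffers labeled $w$. A vector that enters a buffer with label $r>w$ was rejected at $r/2$, so it has more than $r/2$ non-zero entries. There are at most $2L/r\le8nw/r$ such vectors. In either case, the buffers labeled $r$ are flushed $O(n/r)$ times, at a total cost of $\Ot(n^2w^{\omega-2})$. Summing over the $O(\log n)$ labels gives the bound.

\begin{remark}
The analysis shows that the cost is that of $\Ot(n/w)$ thin products. If $L=n^{1+\gamma}$ with $0<\gamma\le1$, then~\eqref{eq:rect} gives $\omega(1,\gamma,\gamma)\le1+\gamma+\gamma^2/4$, and the running time improves to $O(n^{2+\gamma^2/4+\varepsilon})$.
\end{remark}

\section{Persistence and Sparse Matrix Multiplication}

We now return to boundary matrices and combine the two algorithms.

\begin{theorem}\label{thm:main}
Fix a finite field, an admissible $\tau$ and $\varepsilon>0$. Let $\mat{D}$ be an $n\times n$ matrix, such as the boundary matrix of a filtration or its anti-transpose. Let $\mat{R},\mat{V},\mat{U}$ be its lazy or its exhaustive decomposition, and let $L=\nnz(\mat{D})+\nnz(\mat{R})+\nnz(\mat{V})+\nnz(\mat{U})$.
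\begin{enumerate}
\item With high probability, $\mat{R}$, $\mat{V}$ and $\mat{U}$ can be computed in time
\[
\Ot\Bigl(\min\bigl\{L^{1+\tau+\varepsilon},\ n^2(L/n)^{\omega-2}\bigr\}\Bigr).
\]
If only the diagram, $\mat{R}$ and $\mat{U}$ are wanted, the term $\nnz(\mat{V})$ can be dropped from $L$.
\item If $\mat{D}$ is the boundary matrix of a simplicial filtration, then the diagram, $\mat{R}$ and $\mat{V}$ can be computed by an algorithm that never errs and has this expected running time.
\end{enumerate}
\end{theorem}
\begin{proof}
We compute exhaustive factors by interleaving the algorithms of Theorems~\ref{thm:incremental} and~\ref{thm:blocked}. For the exhaustive decomposition we apply this to $\mat{D}$. For the lazy one we apply it to $\mat{D}^\perp$ and use Lemma~\ref{lem:lazy}. In both cases the instance has size $\nnz(\mat{D})+\nnz(\mat{R})+\nnz(\mat{U})$. We then obtain $\mat{V}$ from Lemma~\ref{lem:inverse}, through an instance of order $2n$ and size $O(L)$. This proves (1).

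For (2), we set the failure probability to $n^{-3}$ and test the output with Lemma~\ref{lem:check}. We interleave this computation with the direct $O(n^3)$-time reduction, and stop when the test succeeds or the direct reduction ends. Failures add $O(1)$ to the expected time.
\end{proof}

In the other direction, a decomposition can be used to multiply sparse matrices.

\begin{theorem}\label{thm:converse}
Let $\mat{A},\mat{B}$ be $n\times n$ matrices and $m=n+\nnz(\mat{A})+\nnz(\mat{B})+\nnz(\mat{A}\mat{B})$. In $O(m)$ time one can construct a filtered chain complex with $5n$ cells whose lazy and exhaustive decompositions coincide, have $L=O(m)$, and contain $-\mat{A}\mat{B}$ as a submatrix of $\mat{R}$.
\end{theorem}
\begin{proof}
Take $3n$ cells of dimension one with zero boundary, followed by $2n$ cells of dimension two. Let the boundaries of the latter be the columns of the leftmost matrix in
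\[
\begin{bmatrix}\mat{A}&\mat{0}\\ \mat{0}&\mat{I}\\ \mat{I}&\mat{B}\end{bmatrix}
\begin{bmatrix}\mat{I}&-\mat{B}\\ \mat{0}&\mat{I}\end{bmatrix}
=
\begin{bmatrix}\mat{A}&-\mat{A}\mat{B}\\ \mat{0}&\mat{I}\\ \mat{I}&\mat{0}\end{bmatrix}.
\]
The first $n$ columns have their pivots in the bottom identity block, and neither reduction changes them. Both reductions use them to clear the block $\mat{B}$. The last $n$ columns then have their pivots in the middle identity block, and no further operations take place. So the display shows the non-trivial parts of $\mat{D}$, $\mat{V}$ and $\mat{R}$. The matrix $\mat{U}$ differs from $\mat{V}$ only in the sign of $\mat{B}$.
\end{proof}

For general chain complexes, a polynomial improvement of~\eqref{eq:main} would therefore improve the corresponding bounds for sparse products in~\cite{ABFK,JS}.

\begin{remark}\label{rem:example}
Let the first two columns of $\mat{A}$ be all ones, let the first two rows of $\mat{B}$ be all $1$ and all $-1$, respectively, and let the other entries vanish. Then $\mat{A}\mat{B}=\mat{0}$ and $L=O(n)$. Yet the residual after the first step has more than $n^2$ non-zero entries, and both reductions, carried out directly, take $\Omega(n^2)$ time.
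\end{remark}

\section{Discussion}

With randomization, the cost of the lazy and the exhaustive decomposition is governed by their size, and our bound reaches matrix multiplication time only when $L=n^{2-o(1)}$. The two algorithms deal differently with the unknown length of a column. The incremental one prepares in advance for every length, while the blocked one postpones long columns until they can be recovered together.

Three questions remain. First, can the bounds be achieved deterministically? The main obstacle is to notice at once that a sketch was too short for its column. Second, can $\nnz(\mat{U})$ be dropped from $L$ when only $\mat{R}$ and $\mat{V}$ are wanted? Third, the reduction in Theorem~\ref{thm:converse} uses cells with long boundaries, so it does not rule out a better bound for simplicial filtrations. Can their decompositions be computed in $\Ot(L^{\omega/2})$ time?

\begin{thebibliography}{99}

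\bibitem{ELZ} H.~Edelsbrunner, D.~Letscher, and A.~Zomorodian. Topological persistence and simplification. \emph{Discrete Comput. Geom.}, 28:511--533, 2002.

\bibitem{ZC} A.~Zomorodian and G.~Carlsson. Computing persistent homology. In \emph{Proc. SoCG}, pages 347--356, 2004.

\bibitem{CEM} D.~Cohen-Steiner, H.~Edelsbrunner, and D.~Morozov. Vines and vineyards by updating persistence in linear time. In \emph{Proc. SoCG}, pages 119--126, 2006.

\bibitem{NM} A.~Nigmetov and D.~Morozov. Topological optimization with big steps. \emph{Discrete Comput. Geom.}, 72:310--344, 2024.

\bibitem{CLV} D.~Cohen-Steiner, A.~Lieutier, and J.~Vuillamy. Lexicographic optimal homologous chains and applications to point cloud triangulations. \emph{Discrete Comput. Geom.}, 68:1155--1174, 2022.

\bibitem{MMS} N.~Milosavljevi\'c, D.~Morozov, and P.~Skraba. Zigzag persistent homology in matrix multiplication time. In \emph{Proc. SoCG}, pages 216--225, 2011.

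\bibitem{MS} D.~Morozov and P.~Skraba. Persistent (co)homology in matrix multiplication time. In \emph{Proc. SoCG}, pages 68:1--68:16, 2025. Extended and corrected version: arXiv:2412.02591.

\bibitem{sparse} U.~Bauer, T.~Bin Masood, B.~Giunti, G.~Houry, M.~Kerber, and A.~Rathod. Keeping it sparse: Computing persistent homology revisited. \emph{Computing in Geometry and Topology}, 3(1), 2024.

\bibitem{GHK} B.~Giunti, G.~Houry, and M.~Kerber. Average complexity of matrix reduction for clique filtrations. In \emph{Proc. ISSAC}, 2022.

\bibitem{GP} J.~R. Gilbert and T.~Peierls. Sparse partial pivoting in time proportional to arithmetic operations. \emph{SIAM J. Sci. Stat. Comput.}, 9(5):862--874, 1988.

\bibitem{CK} C.~Chen and M.~Kerber. An output-sensitive algorithm for persistent homology. In \emph{Proc. SoCG}, pages 207--216, 2011.

\bibitem{CasK} S.~Casacuberta and R.~Kyng. Faster sparse matrix inversion and rank computation in finite fields. In \emph{Proc. ITCS}, pages 33:1--33:24, 2022.

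\bibitem{LU} F.~Le Gall and F.~Urrutia. Improved rectangular matrix multiplication using powers of the Coppersmith--Winograd tensor. In \emph{Proc. SODA}, 2018.

\bibitem{OpenAI} OpenAI. An upper bound of $9/4$ for the matrix multiplication exponent. Preprint, 2026.

\bibitem{Uz} P.~Uzna\'nski. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.

\bibitem{ABZ} A.~Amanov, M.~van den Berg, and J.~Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.

\bibitem{ABFK} A.~Abboud, K.~Bringmann, N.~Fischer, and M.~K\"unnemann. The time complexity of fully sparse matrix multiplication. In \emph{Proc. SODA}, 2024.

\bibitem{JS} R.~Jacob and M.~St\"ockel. Fast output-sensitive matrix multiplication. In \emph{Proc. ESA}, 2015.

\bibitem{Pagh} R.~Pagh. Compressed matrix multiplication. \emph{ACM Trans. Comput. Theory}, 5(3), 2013.

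\bibitem{YZ} R.~Yuster and U.~Zwick. Fast sparse matrix multiplication. \emph{ACM Trans. Algorithms}, 1(1):2--13, 2005.

\bibitem{DH} T.~K. Dey and T.~Hou. Fast computation of zigzag persistence. In \emph{Proc. ESA}, 2022.

\bibitem{DHM} T.~K. Dey, T.~Hou, and D.~Morozov. Apex representatives. In \emph{Proc. SoCG}, pages 40:1--40:16, 2025.

\bibitem{dSMV} V.~de Silva, D.~Morozov, and M.~Vejdemo-Johansson. Dualities in persistent (co)homology. \emph{Inverse Problems}, 27(12):124003, 2011.

\bibitem{LR} G.~Lotti and F.~Romani. On the asymptotic complexity of rectangular matrix multiplication. \emph{Theoret. Comput. Sci.}, 23:171--185, 1983.

\bibitem{vzGG} J.~von zur Gathen and J.~Gerhard. \emph{Modern Computer Algebra}. Cambridge University Press, third edition, 2013.

\bibitem{CF} G.~Cormode and D.~Firmani. A unifying framework for $\ell_0$-sampling algorithms. \emph{Distrib. Parallel Databases}, 32(3):315--335, 2014.

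\bibitem{BS} J.~L. Bentley and J.~B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. \emph{J. Algorithms}, 1(4):301--358, 1980.

\bibitem{CKL} H.~Y. Cheung, T.~C. Kwok, and L.~C. Lau. Fast matrix rank algorithms and applications. \emph{J. ACM}, 60(5), 2013.

\bibitem{SY} A.~Storjohann and S.~Yang. Linear independence oracles and applications to rectangular and low rank linear systems. In \emph{Proc. ISSAC}, 2014.

\end{thebibliography}

\appendix

\section{Sparse Recovery}\label{app:sketch}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
Choose $k=\Theta(\log n)$ independent uniform functions from $\{1,\dots,n\}$ to $\{1,\dots,2r\}$, and independent uniform elements $g_1,\dots,g_n\in\ext$. Each function partitions the coordinates into $2r$ buckets. For every bucket $C$, the matrix $\mat{\Phi}_r$ has three rows, which compute
\[
s_0=\sum_{i\in C}z_i,\qquad s_1=\sum_{i\in C}\alpha_iz_i,\qquad s_2=\sum_{i\in C}g_iz_i .
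\]
This gives $6rk$ rows and at most $3k$ non-zero entries per column.

The decoder starts from $\hat z=0$. It says that a bucket \emph{passes} if $s_0\ne0$, $s_1/s_0=\alpha_i$ for some $i$, and $s_2=g_is_0$. In that case it sets $\hat z_i=s_0$. At the end it compares $\sum_ig_i\hat z_i$ with $\sum_ig_iz_i$, which is the sum of $s_2$ over the buckets of the first function. It returns $\hat z$ if they agree and rejects otherwise. With the $\alpha_i$ in a search tree, this takes $\Ot(r)$ time.

Fix $z$ and the $k$ functions. A bucket with no non-zero coordinate does not pass. A bucket with exactly one passes and reports it correctly. In a bucket $C$ with two or more, the candidate $i$ does not depend on the $g$'s, and the restriction of $z$ to $C$ differs from $s_0$ times the $i$-th unit vector. Such a bucket passes with probability at most $1/|\ext|$. If none of them passes, then $\hat z$ is the restriction $z'$ of $z$ to those non-zero coordinates that are alone in some bucket. The vector $z'$ does not depend on the $g$'s either, so if $z'\ne z$, then $\sum_ig_iz'_i=\sum_ig_iz_i$ has probability $1/|\ext|$. Altogether, a wrong vector is returned with probability at most $(2rk+1)/|\ext|$.

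Finally, suppose $\nnz(z)\le r$. Each function separates a given non-zero coordinate from all the others with probability at least $1/2$. Hence $z'=z$, except with probability at most $n2^{-k}$. Taking $k$ and $|\ext|$ large enough makes the total failure probability at most $n^{-c}$.
\end{proof}

\end{document}
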